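# RANK CONDITIONS FOR REDUCING LAW-DEPENDENT CRITERIA TO FORWARD-BACKWARD CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

We ask when a continuous functional of the law of the total amount of a cash flow equals, for all cash flows at once, the value of a finite-dimensional forward-backward control problem with Lipschitz coefficients. Auxiliary states, auxiliary controls and free initial values are allowed, provided the infimum is attained or is approached with states bounded in $L^2$. With $n$ forward and $m$ backward components, the subgradients of the functional on any finite set of outcomes must generate a cone of Hausdorff dimension at most $2n+m$. We show that a smooth criterion whose second derivative has constant rank is reducible if and only if this rank is finite, and that a continuous probability distortion is reducible if and only if it is piecewise affine. For compact sets of auxiliary controls and initial values, we describe all reducible criteria and find the least size of a reduction of a distortion. In that setting the best error with $m$ backward components has order $m^{-2}$ for every nonconcave $C^2$ distortion.

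*Key words and phrases:* forward-backward stochastic differential equation, optimal control, state augmentation, probability distortion, adjoint variable, cash flow valuation.

## 1. Introduction

Consider the controlled forward-backward stochastic differential equation

$$
\begin{aligned}
dx_t&=b(t,x_t,v_t)\,dt+\sigma(t,x_t,v_t)\,dW_t, & x_0&=\theta,\\
dy_t&=-f(t,x_t,y_t,z_t,v_t)\,dt+z_t\,dW_t, & y_T&=\varphi(x_T),
\end{aligned}\tag{1}
$$

with $x_t\in\mathbf R^n$, $y_t\in\mathbf R^m$, and the cost

$$
J=\mathbf E\Big[g(x_T)+h(y_0)+\int_0^T l(t,x_t,y_t,z_t,v_t)\,dt\Big].\tag{2}
$$

Bahlali [3] derived a maximum principle for this problem. He applied it to an insurance contract in which the backward equation prices a cash flow and the variance of wealth is penalized. The variance is not an expectation, and it is brought into the form (2) by Lagrange multipliers. After such a step, a problem that depends nonlinearly on a law has finitely many state equations and adjoint equations. The subject of this paper is which criteria admit such a step.

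Several reductions are known. The variance was treated by Zhou and Li [22], and expected shortfall by Rockafellar and Uryasev [18]. Miller and Yang [15] solve control problems for criteria of the form $\inf_\theta\mathbf E\Psi(\theta,\xi)$. Bouchard, Elie and Touzi [7] handle constraints in expectation by adding a controlled martingale to the state. Karnam, Ma and Zhang [12] propose multidimensional backward equations with an initial cost as a common model for time-inconsistent problems. They need two equations for the mean-variance criterion, but a continuum of equations for probability distortion. The treatment of spectral risk measures by Bäuerle and Glauner [4] also contains an infinite-dimensional minimization.

Negative results are known for recursions without auxiliary optimization. They include the theorem of Kupper and Schachermayer [13] on law-invariant time-consistent functionals, its recent extensions [5], [6], and the results on Bellman closed statistics in [19], [8]. These results cannot decide our question, since they also exclude expected shortfall, which is reducible. Frongillo and Kash [10] prove dimension bounds for the static minimization of an expected loss, in particular for spectral risk measures. We know of no lower bound that allows auxiliary controlled dynamics.

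We let $v=(c,a)$, where $c$ is the cash flow and $a$ is an auxiliary control. A criterion $\rho$ is called reducible if some Lipschitz system satisfies

$$
\rho\Big(\text{law of }\int c_t\,dt\Big)=\inf_{\theta,a}J(\theta,c,a)\quad\text{for every }c,
$$

with a minimizing sequence whose states are bounded in $L^2$. The results are the following.

* For a reducible criterion, the cone of subgradients on any finite set of outcomes has dimension at most $2n+m$ (Theorem 1). The auxiliary control may be unbounded and may enter the diffusion.
* A smooth criterion whose second derivative has constant rank is reducible exactly when that rank is finite (Theorem 2).
* If $\theta$ and $a$ take values in compact sets, every reduction can be replaced by a static one of the same size (Theorem 3).
* A continuous distortion is reducible exactly when it is piecewise affine (Theorem 4). For the other distortions, the infinite dimension in [12] and [4] therefore cannot be removed by a reduction in our sense. Theorem 5 gives the order of best approximation of a nonconcave $C^2$ distortion in the compact case.

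The main difficulty is that an auxiliary control can store any amount of information in the digits of one state variable. To overcome it, we test the system on a cash flow whose conditional law at an intermediate time is spread over a simplex of large dimension. A variational argument then produces an adjoint variable and a maximum condition linking this conditional law to a subgradient of $\rho$. Exchanging the continuations of two such tests shows that the link is almost monotone. The dimension bound follows from Minty's change of variables [16], [1]. We also use the known fact that randomization over a short time makes attainable sets convex; see Pfeiffer [17] for forward equations.

Section 2 gives the definitions and Section 3 the preliminary lemmas. The necessary condition is proved in Section 4 and the sufficient conditions in Section 5. Section 6 concerns bounded auxiliary controls. Section 7 applies the results to cash flow valuation under probability distortion.

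## 2. Formulation of the problem

Let $W$ be a Brownian motion of any finite dimension, with augmented natural filtration $(\mathcal F_t)$. Fix $T_0>0$ and a nonempty compact set $S\subset\mathbf R^k$. Write $\mathcal P(S)$ for the set of laws on $S$, and $\mathcal L(\xi)$ for the law of $\xi$. A *criterion* is a weakly continuous function $\rho:\mathcal P(S)\to\mathbf R$.

**Definition 1.** A *cash flow* is a square-integrable progressively measurable process $c$ in $\mathbf R^k$ that vanishes after $T_0$ and whose total $\xi(c)=\int_0^{T_0}c_t\,dt$ lies in $S$.

A *system* consists of a horizon $T\ge T_0$, a nonempty set $\Theta\subset\mathbf R^n$ of initial values, a nonempty closed subset $U$ of a Euclidean space, and coefficients as in (1), (2). An auxiliary control $a$ is a square-integrable progressively measurable process in $U$. We assume that

$$
\begin{gathered}
\text{all coefficients are Borel, and are Lipschitz and of linear growth}\\
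\text{in }(x,y,z,v),\text{ uniformly in }t.
\end{gathered}\tag{3}
$$

This includes the assumptions of [3]. One further backward component, with generator $l$ and terminal value $g(x_T)$, absorbs $g$ and $l$. We count this component in $m$ and write from now on

$$J(\theta,c,a)=h(y_0).$$

**Definition 2.** A system is a *reduction* of $\rho$ if, for every cash flow $c$,

$$
\rho(\mathcal L(\xi(c)))=\inf_{\theta\in\Theta,\ a}J(\theta,c,a),\tag{4}
$$

and some minimizing sequence satisfies

$$
\sup_j\sup_t\mathbf E\big(|x^j_t|^2+|y^j_t|^2\big)<\infty.\tag{5}
$$

A system is *bounded* if $\Theta$ and $U$ are compact. Its *number of parameters* $p$ is the dimension of the affine hull of $\Theta$.

Condition (5) holds whenever the infimum is attained, which is the situation in which a maximum principle is used. It also holds for every bounded system. Identity (4) allows $\rho$ to be replaced by $J$ whatever constraints and other costs are imposed on $c$.

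For a finite set $F\subset S$, put $E_F=\{\delta\in\mathbf R^F:\sum_s\delta_s=0\}$. Its elements are regarded as signed measures on $F$.

**Definition 3.** Let $\mu\in\mathcal P(S)$ have finite support and charge every point of $F$. A vector $u\in E_F$ is a *subgradient of $\rho$ on $F$ at $\mu$* if

$$
\rho(\mu+\delta)\ge\rho(\mu)+u\cdot\delta-o(|\delta|),\qquad \delta\in E_F,\ \delta\to0.
$$

Let $G_F$ be the set of all nonnegative multiples of such vectors, as $\mu$ varies. The *dimension of $\rho$* is

$$D(\rho)=\sup_F\dim_H G_F,$$

where $\dim_H$ denotes Hausdorff dimension.

## 3. Preliminary results

We use the standard estimates for Lipschitz equations [9]. On $[t,T]$, the solution is a Lipschitz function of the initial value and the control in $L^2$, for the norm

$$\Big(\mathbf E\sup_s(|x_s|^2+|y_s|^2)+\mathbf E\int_t^T|z_s|^2ds\Big)^{1/2}.$$

There is also a constant $L$ such that

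$$
|J-J'|\le L\|y_t-y'_t\|_{L^2}\tag{6}
$$

for any two solutions with the same $\theta$ and the same controls on $[0,t]$.

Let $\mathcal V^t$ be the set of square-integrable controls on $[t,T]$, with values in $\mathbf R^k\times U$, that are progressively measurable for the filtration of $(W_s-W_t)_{s\ge t}$. If the system starts from $x$ at time $t$ and uses $v\in\mathcal V^t$, then $y_t$ is deterministic. Denote it by $Y(t,x,v)$. It is Lipschitz in $(x,v)$, uniformly in $t$.

**Lemma 1.** *Let $v$ be any control, and let $v^{t,\omega}\in\mathcal V^t$ be obtained by freezing the path of $W$ on $[0,t]$. Then*

$$y_t(\omega)=Y(t,x_t(\omega),v^{t,\omega})\quad\text{a.s.}$$

*Proof.* By Fubini's theorem, $(x_t,v^{t,\cdot})$ is a square-integrable $\mathcal F_t$-measurable random element of the separable space $\mathbf R^n\times\mathcal V^t$. For random elements with finitely many values, the formula follows from uniqueness of solutions on $[t,T]$. Such elements are dense, and both sides depend continuously on the element in $L^2$. ∎

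Fix $a_0\in U$.

**Lemma 2.** *Let $t<T$ and $v^1,\dots,v^j\in\mathcal V^t$. Let $(A_i^\varepsilon)$ be a partition of $\Omega$ determined by $W_{t+\varepsilon}-W_t$, with probabilities $\lambda_i$ independent of $\varepsilon$. Let $v^\varepsilon$ equal $(0,a_0)$ on $[t,t+\varepsilon]$, and $v^i$ on $(t+\varepsilon,T]\times A_i^\varepsilon$. Then*

$$\lim_{\varepsilon\to0}Y(t,x,v^\varepsilon)=\sum_i\lambda_iY(t,x,v^i).$$

*Proof.* Let $v^{i,\varepsilon}$ be $v^i$ with its values on $[t,t+\varepsilon]$ replaced by $(0,a_0)$. Then $v^{i,\varepsilon}\to v^i$ in $L^2$, so $y^{i,\varepsilon}_{t+\varepsilon}\to Y(t,x,v^i)$ in $L^2$. By uniqueness, $y^\varepsilon_{t+\varepsilon}=y^{i,\varepsilon}_{t+\varepsilon}$ on $A_i^\varepsilon$. The controls $v^\varepsilon$ are bounded in $L^2$, hence so is $f$ along their solutions. The Cauchy–Schwarz inequality gives

$$Y(t,x,v^\varepsilon)=\mathbf E y^\varepsilon_{t+\varepsilon}+O(\sqrt\varepsilon),$$

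and the claim follows. ∎

Put $\tau=T_0/3$. For an $\mathcal F_{2\tau}$-measurable $\xi$ with values in $S$, the process

$$c^\xi=\tau^{-1}\xi\,\mathbf 1_{(2\tau,3\tau]}$$

is a cash flow with total $\xi$. All our lower bounds use only these cash flows.

Fix a finite set $F\subset S$. A *continuation* is a pair $e=(\xi,a)$ such that $\xi$ takes values in $F$ and $(c^\xi,a)\in\mathcal V^\tau$. Continuations form a separable metric space for the $L^2$ distance. Put

$$\nu(e)=\mathcal L(\xi),\qquad Y(x,e)=Y(\tau,x,(c^\xi,a)).$$

Both are continuous in $e$. Let $\mathcal K(x)\subset\mathcal P(F)\times\mathbf R^m$ be the closure of the set of all pairs $(\nu(e),Y(x,e))$.

**Lemma 3.** *Each $\mathcal K(x)$ is convex. There is a constant $C_0$ with the following property: if $(\nu,y)\in\mathcal K(x)$ and $x'\in\mathbf R^n$, then $(\nu,y')\in\mathcal K(x')$ for some $y'$ with $|y-y'|\le C_0|x-x'|$. In particular, $\mathcal K$ has a closed graph.*

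*Proof.* Mix continuations $(\xi^i,a^i)$ as in Lemma 2, with $t=\tau$. The total of the mixture is $\sum_i\xi^i\mathbf 1_{A_i^\varepsilon}$. By backward martingale convergence and Blumenthal's law,

$$\mathbf P(A_i^\varepsilon,\ \xi^i=s)\to\lambda_i\mathbf P(\xi^i=s).$$

Together with Lemma 2, this proves convexity. For the second claim, use the same continuations from $x$ and from $x'$, and pass to a subsequence. ∎

## 4. The adjoint variable and the necessary condition

In this section the system is a reduction of $\rho$, and $F$ has $N+1\ge2$ points. Let $\Sigma$ be the set of

$$(u,\nu,x,y,q)\in E_F\times\mathcal P(F)\times\mathbf R^n\times\mathbf R^m\times\mathbf R^m$$

that satisfy $(\nu,y)\in\mathcal K(x)$ and the maximum condition

$$
u\cdot\nu-q\cdot y=\max_{(\nu',y')\in\mathcal K(x)}\,(u\cdot\nu'-q\cdot y').\tag{7}
$$

It suffices to test (7) on the points $(\nu(e),Y(x,e))$, so $\Sigma$ is closed. It is invariant under multiplication of $(u,q)$ by a nonnegative number. The vector $q$ plays the part of the forward adjoint process of [3] at time $\tau$. Since the coefficients need not be differentiable, we construct it by a minimax argument.

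**Lemma 4.** *Let $u\in G_F$. For Lebesgue-almost every $\nu\in\mathcal P(F)$, there are $x,y,q$ with $(u,\nu,x,y,q)\in\Sigma$.*

*Proof.* By homogeneity we may assume that $u$ is a subgradient on $F$ at some $\mu$.

*Step 1. The test cash flow.* Choose $B\in\mathcal F_\tau$ with $\mathbf P(B)=\mu(F)$. Choose an $\mathcal F_\tau$-measurable random point $\nu$ of $\mathcal P(F)$, independent of $B$, with the Dirichlet law of parameter $\mu(\cdot\mid F)$. This law is equivalent to Lebesgue measure and has mean $\mu(\cdot\mid F)$.

Using $W_{2\tau}-W_\tau$, construct $\xi$ whose conditional law given $\mathcal F_\tau$ is $\nu$ on $B$ and $\mu(\cdot\mid S\setminus F)$ off $B$. Then $\mathcal L(\xi)=\mu$.

Take a minimizing sequence for $c^\xi$ that satisfies (5). Its costs are at most $\rho(\mu)+\varepsilon_j$, where $0<\varepsilon_j\le1$ and $\varepsilon_j\to0$. Fix $j$ and put $\bar x=x^j_\tau$, $\bar y=y^j_\tau$. By Lemma 1, $(\nu,\bar y)\in\mathcal K(\bar x)$ a.s. on $B$.

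*Step 2. The variational inequality.* Write $\mathbf E_B[\,\cdot\,]=\mathbf E[\mathbf 1_B\,\cdot\,]$, and let $\|\cdot\|_B$ be the corresponding $L^2$ norm. Let $\mathcal D$ be the set of square-integrable $\mathcal F_\tau$-measurable pairs $(\nu',y')$ on $B$ that lie a.s. in $\mathcal K(\bar x)$. By Lemma 3, $\mathcal D$ is convex. We claim that on $\mathcal D$

$$
\rho\big(\mu+\mathbf E_B(\nu'-\nu)\big)\le\rho(\mu)+\varepsilon_j+L\|y'-\bar y\|_B.\tag{8}
$$

Let $(e_i)$ be a dense sequence of continuations and let $\eta>0$. On $B$, let $I$ be the first index for which $(\nu(e_i),Y(\bar x,e_i))$ is within $\eta$ of $(\nu',y')$. This index is finite and $\mathcal F_\tau$-measurable. For each $i\le M$, replace the controls after time $\tau$ by $e_i$ on $B\cap\{I=i\}$. Leave them unchanged elsewhere.

The new controls are admissible, and the new total has law

$$\mu+\mathbf E_B\big[\mathbf 1_{I\le M}(\nu(e_I)-\nu)\big].$$

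By Lemma 1, the backward state at time $\tau$ changes by at most $\|y'-\bar y\|_B+\eta$ in $L^2$. Bound the new cost from below by (4) and from above by (6). Letting $M\to\infty$ and then $\eta\to0$ gives (8).

Apply (8) to $(\nu,\bar y)+\sqrt{\varepsilon_j}\,\big((\nu',y')-(\nu,\bar y)\big)$, use the subgradient inequality, and divide by $\sqrt{\varepsilon_j}$. This yields

$$
u\cdot\mathbf E_B(\nu'-\nu)-L\|y'-\bar y\|_B\le\varepsilon'_j\quad\text{on }\mathcal D,\tag{9}
$$

where $\varepsilon'_j\to0$ does not depend on $(\nu',y')$.

*Step 3. The adjoint variable.* The left side of (9) is the minimum of

$$
\mathbf E_B\big[u\cdot(\nu'-\nu)-q\cdot(y'-\bar y)\big]\tag{10}
$$

over the weakly compact ball $\|q\|_B\le L$ of $\mathcal F_\tau$-measurable vectors. Expression (10) is affine in $q$ and in $(\nu',y')$. By the minimax theorem [20], there is $q^j$ in this ball for which (10) is at most $\varepsilon_j'$ on all of $\mathcal D$.

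Given a continuation $e$, take $(\nu',y')=(\nu(e),Y(\bar x,e))$ where this makes the integrand in (10) positive, and $(\nu',y')=(\nu,\bar y)$ elsewhere. We obtain

$$
\mathbf E_B\Big[\big(u\cdot(\nu(e)-\nu)-q^j\cdot(Y(x^j_\tau,e)-y^j_\tau)\big)^+\Big]\le\varepsilon'_j.\tag{11}
$$

*Step 4. Passage to the limit.* By (5) and the bound on $q^j$, the laws of $(\nu,x^j_\tau,y^j_\tau,q^j)$ under $\mathbf P(\cdot\mid B)$ are tight. Let $\Pi$ be a limit point. The graph of $\mathcal K$ is closed, so $(\nu,y)\in\mathcal K(x)$ holds $\Pi$-a.s.

The integrand in (11) is a nonnegative continuous function of $(\nu,x,y,q)$, so its $\Pi$-integral is zero. Using this for all $e_i$, we see that $(u,\nu,x,y,q)\in\Sigma$ holds $\Pi$-a.s. The first marginal of $\Pi$ is the Dirichlet law of Step 1, which proves the lemma. ∎

**Theorem 1** (Necessary condition). *If $\rho$ has a reduction with $n$ forward and $m$ backward components, then*

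$$D(\rho)\le2n+m.$$

*Proof.* Let $\Sigma_M$ be the part of $\Sigma$ in the closed ball of radius $M$. Take two points of $\Sigma_M$, the second marked with primes. By Lemma 3, $\mathcal K(x)$ contains a point $(\nu',\tilde y)$ with $|\tilde y-y'|\le C_0|x-x'|$. Hence (7) gives

$$u\cdot(\nu-\nu')-q\cdot(y-y')\ge-C_0M|x-x'|.$$

Exchange the two points and add. With $\Delta$ denoting the difference between them,

$$\Delta u\cdot\Delta\nu-\Delta q\cdot\Delta y\ge-2C_0M|\Delta x|.$$

Expanding the squares, we deduce

$$
|\Delta u|^2+|\Delta\nu|^2\le|\Delta(u+\nu)|^2+|\Delta(q-y)|^2+4C_0M|\Delta x|.\tag{12}
$$

On $\Sigma_M$, the variables $u+\nu$, $q-y$ and $x$ lie in bounded subsets of affine spaces of dimensions $N$, $m$ and $n$. Divide these sets into cells of diameters $\varepsilon$, $\varepsilon$ and $\varepsilon^2$, respectively. Let $P_M$ be the projection of $\Sigma_M$ onto the variables $(u,\nu)$. By (12), the compact set $P_M$ is covered by $O(\varepsilon^{-N-m-2n})$ sets of diameter $O(\varepsilon)$.

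Put $P=\bigcup_{M\in\mathbf N} P_M$. Let $G$ be the Borel set of those $u$ for which the section $\{\nu:(u,\nu)\in P\}$ has full Lebesgue measure. By Lemma 4, $G_F\subset G$.

Suppose that $\dim_HG>\alpha>2n+m$. By Frostman's lemma [14, Chapter 8], $G$ carries a probability measure $\Gamma$ that gives mass at most $C\varepsilon^\alpha$ to every ball of radius $\varepsilon$. Therefore

$$(\Gamma\otimes\mathrm{Leb})(P_M)\le C_M\,\varepsilon^{-N-m-2n}\,\varepsilon^{\alpha+N}\to0 .$$

Thus $P$ is a null set for $\Gamma\otimes\mathrm{Leb}$. By Fubini's theorem it has full measure, a contradiction. ∎

## 5. Sufficient conditions

We say that $\rho$ has a *static form of size $(p,m)$* if

$$
\rho(\mu)=\min_{\theta,\pi}\ h\Big(\int\phi(\theta,s,\eta)\,\pi(ds,d\eta)\Big).\tag{13}
$$

Here $\theta$ ranges over a compact subset of $\mathbf R^p$, and $\pi$ ranges over the laws on $S\times U$ with first marginal $\mu$. The set $U$ is a compact convex subset of a Euclidean space. The map $\phi$ takes values in $\mathbf R^m$, and $\phi$ and $h$ are Lipschitz.

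**Lemma 5.** *A criterion with a static form of size $(p,m)$ has a bounded reduction with at most $p$ parameters and $m$ backward components.*

*Proof.* Take $T=T_0+1$ and $f=0$, let $\varphi$ be a Lipschitz extension of $\phi$, and put

$$dx^1_t=0,\qquad dx^2_t=c_t\,dt,\qquad dx^3_t=a_t\mathbf 1_{t>T_0}\,dt,\qquad x_0=(\theta,0,0).$$

Then $y_0=\mathbf E\phi(\theta,\xi(c),x^3_T)$ and $x^3_T\in U$. So the cost is at least $\rho(\mathcal L(\xi(c)))$.

Conversely, given $\pi$, use $W_{T_0+\varepsilon}-W_{T_0}$ to draw $\eta$ such that $(\xi(c),\eta)$ has law $\pi$. Put $a=\eta$ after $T_0+\varepsilon$. Then $|x_T^3-\eta|=O(\varepsilon)$, and (4) follows. ∎

Call $\rho$ *smooth* if

$$\rho(\mu)=\Phi(\bar\mu),\qquad\bar\mu=\int\iota\,d\mu,$$

where $\iota$ is a Lipschitz map from $S$ to a Banach space $X$, the differences $\iota(s)-\iota(s')$ span a dense subspace of $X$, and $\Phi$ is of class $C^3$ on an open convex set $O$ containing the compact convex set $Z=\{\bar\mu:\mu\in\mathcal P(S)\}$. Write $A_\zeta=\Phi''(\zeta)$. We view it both as a symmetric bilinear form and as an operator $X\to X^*$.

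**Theorem 2** (Necessary and sufficient condition for smooth criteria). *Let $\rho$ be smooth.*

(a) *If $\rho$ has a reduction with $n$ forward and $m$ backward components, then $\operatorname{rank}A_\zeta\le2n+m$ for all $\zeta\in Z$.*

(b) *If $A_\zeta$ has the same finite rank $r$ at every point of $O$, then $\rho$ has a static form of size $(r,r+1)$.*

*Hence, when the rank is constant on $O$, the criterion is reducible if and only if the rank is finite.*

*Proof.* (a) Suppose that $A_{\bar\mu}$ has rank at least $r$. By density, there are a finite set $F$ and vectors $\delta_1,\dots,\delta_r\in E_F$ with $\det\big(A_{\bar\mu}(\bar\delta_i,\bar\delta_j)\big)\ne0$. Perturbing $\mu$ and enlarging $F$, we may assume that $\mu$ has support $F$. The gradient map of $\delta\mapsto\rho(\mu+\delta)$ then has a derivative of rank at least $r$ at $0$. So $\dim_HG_F\ge r$, and Theorem 1 applies.

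(b) If $r=0$, then $\rho$ is an expectation. Let $r\ge1$. Near any point of $O$ we can fix $e_1,\dots,e_r\in X$ such that the matrix $B_\zeta=(A_\zeta(e_i,e_j))$ is invertible. The functionals $A_\zeta e_i$ then span the range of $A_\zeta$. Hence a vector that is $A_\zeta$-orthogonal to all $e_i$ lies in $\ker A_\zeta$. It follows that for every $e\in X$

$$
A_\zeta(e,e)=\sum_{i,j}(B_\zeta^{-1})_{ij}\,A_\zeta(e,e_i)\,A_\zeta(e,e_j).\tag{14}
$$

Differentiate (14) in $\zeta$. Every term on the right keeps an undifferentiated factor $A_\zeta(e,e_i)$. So for fixed $e$ we have, locally in $\zeta$,

$$\|\Phi'''(\zeta)(e,e,\cdot)\|\le C\|A_\zeta e\|.$$

By Gronwall's lemma, if $t\mapsto A_{\zeta+te}e$ vanishes at $t=0$, it vanishes as long as $\zeta+te\in O$. Therefore

$$
\zeta,\zeta'\in O,\quad \zeta'-\zeta\in\ker A_\zeta\quad\Longrightarrow\quad\Phi(\zeta')=\Phi(\zeta)+\Phi'(\zeta)(\zeta'-\zeta).\tag{15}
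$$

In finite dimension this property is classical; see [11].

Fix $\zeta_0\in Z$ and choose $e_1,\dots,e_r$ for this point. Put $\zeta_\theta=\zeta_0+\sum_i\theta_ie_i$. Let $Q\subset\mathbf R^r$ be a closed ball about $0$ on which $\zeta_\theta\in O$ and $B_{\zeta_\theta}$ is invertible. Define the following affine functions of $\zeta$:

$$
\phi_0(\theta,\zeta)=\Phi(\zeta_\theta)+\Phi'(\zeta_\theta)(\zeta-\zeta_\theta),\qquad
\phi_*(\theta,\zeta)=\big(A_{\zeta_\theta}(e_i,\zeta-\zeta_\theta)\big)_{i\le r}.
$$

By (15), for $\zeta\in O$ the equality $\phi_*(\theta,\zeta)=0$ implies $\phi_0(\theta,\zeta)=\Phi(\zeta)$. At $(0,\zeta_0)$ we have $\phi_*=0$ and $\partial_\theta\phi_*=-B_{\zeta_0}$. By the implicit function theorem, for each $\zeta$ near $\zeta_0$ there is $\theta\in Q$ with $\phi_*(\theta,\zeta)=0$.

We next show that for some $\Lambda$

$$
\Phi(\zeta)\le\phi_0(\theta,\zeta)+\Lambda|\phi_*(\theta,\zeta)|\qquad\text{for all }\theta\in Q,\ \zeta\in Z.\tag{16}
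$$

Put $\lambda=B_{\zeta_\theta}^{-1}\phi_*(\theta,\zeta)$ and $\zeta'=\zeta-\sum_i\lambda_ie_i$. Then $\phi_*(\theta,\zeta')=0$. Choose $\lambda_0>0$ such that the compact convex set $Z+\{\sum_i\lambda_ie_i:|\lambda|\le\lambda_0\}$ lies in $O$. On this set $\Phi-\phi_0(\theta,\cdot)$ is Lipschitz, uniformly in $\theta\in Q$. If $|\lambda|\le\lambda_0$, this function vanishes at $\zeta'$, which gives (16). If $|\lambda|>\lambda_0$, then $|\phi_*|$ is bounded away from zero, and (16) follows from the boundedness of $\Phi-\phi_0$.

Cover $Z$ by finitely many of the neighbourhoods given by the implicit function theorem. Translate the corresponding balls $Q$ so that they are disjoint, and let $\Theta$ be their union. With the largest of the constants $\Lambda$,

$$\rho(\mu)=\min_{\theta\in\Theta}\big\{\phi_0(\theta,\bar\mu)+\Lambda|\phi_*(\theta,\bar\mu)|\big\}.$$

This is (13), with $\phi(\theta,s)=(\phi_0,\phi_*)(\theta,\iota(s))$ independent of $\eta$. ∎

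For example, the variance has $\iota(s)=(s,s^2)$ and rank one. The squared maximum mean discrepancy from a target law, for a Gaussian kernel, is a squared distance in a Hilbert space. Its rank is infinite when $S$ is infinite, so it is then not reducible.

## 6. Model with bounded auxiliary controls

Consider a bounded system, not necessarily a reduction. For $s\in S$, let $K(\theta,s)$ be the closure of the set of values $Y(0,\theta,(c^s,a))$ as $a$ varies. These sets are uniformly bounded and are Lipschitz in $(\theta,s)$ for the Hausdorff distance. They are convex by Lemma 2. For finitely supported $\mu$, put

$$
\hat\rho(\mu)=\min\Big\{h(y):\ \theta\in\Theta,\ y\in\sum_s\mu_sK(\theta,s)\Big\}.\tag{17}
$$

**Lemma 6.** *Let $\xi^\varepsilon$ be a function of $W_\varepsilon$ with finitely supported law $\mu$. Then $\inf_{\theta,a}J(\theta,c^{\xi^\varepsilon},a)\to\hat\rho(\mu)$ as $\varepsilon\to0$.*

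*Proof.* Lemma 2 with $t=0$ shows that the upper limit is at most $\hat\rho(\mu)$.

For the lower limit, boundedness gives

$$\mathbf E|x_\varepsilon-\theta|+|y_0-\mathbf Ey_\varepsilon|\le C\sqrt\varepsilon,$$

uniformly in $\theta$, $a$ and the cash flows $c^\xi$. Extend $v=(c^s,a)\in\mathcal V^\varepsilon$ by $(0,a_0)$ on $[0,\varepsilon]$. The last estimate and Lemma 1 give

$$|Y(\varepsilon,\theta,v)-Y(0,\theta,v)|\le C\sqrt\varepsilon.$$

Apply Lemma 1 again, now to the cash flow $c^{\xi^\varepsilon}$ with any $\theta$ and $a$. We get

$$\operatorname{dist}\big(y_\varepsilon,K(\theta,\xi^\varepsilon)\big)\le C\big(|x_\varepsilon-\theta|+\sqrt\varepsilon\big).$$

Take expectations and use the convexity of the sets $K(\theta,s)$. It follows that $y_0$ is within $C\sqrt\varepsilon$ of $\sum_s\mu_sK(\theta,s)$. ∎

**Theorem 3** (Necessary and sufficient condition for bounded systems). *A criterion has a bounded reduction with at most $p$ parameters and $m$ backward components if and only if it has a static form of size $(p,m)$. In that case*

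$$D(\rho)\le p+m,$$

*whatever the number of forward components.*

*Proof.* One implication is Lemma 5. Conversely, for a bounded reduction, Lemma 6 gives $\rho=\hat\rho$ on finitely supported laws.

There is a map $\mathsf s(\eta,K)\in K$, defined for $\eta\in\mathbf R^m$ and nonempty compact convex $K\subset\mathbf R^m$, that is jointly Lipschitz and equals $\eta$ when $\eta\in K$. One may take the Steiner point of the intersection of $K$ with the closed ball of centre $\eta$ and radius $2\operatorname{dist}(\eta,K)$; see [2, Section 9.4].

Let $U$ in (13) be a closed ball containing all $K(\theta,s)$, and put $\phi(\theta,s,\eta)=\mathsf s(\eta,K(\theta,s))$. Then (17) becomes (13) for finitely supported $\mu$. The right side of (13) is Lipschitz for the Wasserstein distance, as one sees by gluing couplings. So (13) holds for all $\mu$.

For the dimension bound, put $\psi(\theta,q,s)=\min\{q\cdot y:y\in K(\theta,s)\}$, and let $L_h$ be a Lipschitz constant of $h$. Let $u$ be a subgradient on $F$ at $\mu$, and let $(\theta,y)$ be optimal in (17). For $\delta$ in a small ball of $E_F$,

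$$
\begin{aligned}
\rho(\mu+\delta)-\rho(\mu)&\le L_h\operatorname{dist}\Big(y,\sum_s(\mu_s+\delta_s)K(\theta,s)\Big)\\
&=\max_{|q|\le L_h}\Big\{\sum_s(\mu_s+\delta_s)\psi(\theta,q,s)-q\cdot y\Big\}.
\end{aligned}
$$

The right side is convex in $\delta$ and vanishes at $0$. It is therefore at least $u\cdot\delta$ on the whole ball. The expression in braces is concave in $q$ and affine in $\delta$, so by the minimax theorem a single $q$ gives this inequality for all $\delta$ in the ball.

Since $\sum_s\mu_s\psi(\theta,q,s)\le q\cdot y$, we get $u\cdot\delta\le\sum_s\delta_s\psi(\theta,q,s)$. By linearity,

$$
u\cdot\delta=\sum_{s\in F}\delta_s\,\psi(\theta,q,s)\quad\text{for all }\delta\in E_F,\qquad\text{with }|q|\le L_h.\tag{18}
$$

The function $\psi$ is positively homogeneous in $q$. Hence $G_F$ lies in a locally Lipschitz image of $\Theta\times\mathbf R^m$, and $\dim_HG_F\le p+m$. ∎

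For concave criteria, bounded systems give nothing beyond the minimization over a parameter used in [18] and [15].

**Corollary 1.** *A concave criterion has a bounded reduction if and only if $\rho(\mu)=\min_{\vartheta\in Q}\int\Psi(\vartheta,s)\,\mu(ds)$ for some compact subset $Q$ of a Euclidean space and some Lipschitz $\Psi$.*

*Proof.* Such a formula is a static form. Conversely, fix $\mu$, and take increasing finite sets $F_j$ whose union is dense in $S$. Choose $\mu_j\to\mu$ with support $F_j$ at which the restriction of $\rho$ to $\mathcal P(F_j)$ is differentiable.

By (18) and concavity, $\mu_j$ maximizes $\mu'\mapsto\rho(\mu')-\int\psi(\vartheta_j,s)\,\mu'(ds)$ over $\mathcal P(F_j)$, for some $\vartheta_j\in Q=\Theta\times\{|q|\le L_h\}$. If $\vartheta$ is a limit point of $(\vartheta_j)$, then $\mu$ maximizes the corresponding function over $\mathcal P(S)$. The formula therefore holds with

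$$\Psi(\vartheta,s)=\psi(\vartheta,s)+\max_{\mu'}\Big\{\rho(\mu')-\int\psi(\vartheta,\cdot)\,d\mu'\Big\}.\qquad ∎$$

## 7. Application to cash flow valuation under probability distortion

Let $S=[0,1]$, and let $c$ be the discounted payment stream of an insurance contract. Suppose that the insurer evaluates the total payment by

$$\rho_w(\mu)=\int_0^1w\big(\mu((s,1])\big)\,ds,$$

where $w$ is continuous on $[0,1]$, $w(0)=0$ and $w(1)=1$. Call $\alpha\in(0,1)$ a *corner* if $w$ is affine on no neighbourhood of $\alpha$. Let $\kappa\le\infty$ be the number of corners. Thus $w$ is piecewise affine exactly when $\kappa<\infty$.

**Lemma 7.** $D(\rho_w)\ge\kappa+1$.

*Proof.* Subgradients of $w$ are understood in the same local sense as in Definition 3. We first note that if $\tilde w(r)=w(r)-\gamma r$ is not constant on an open interval, then $w$ has a subgradient different from $\gamma$ in that interval. Indeed, by symmetry we may suppose that $\tilde w(r_1)<\tilde w(r_2)$ for points $r_0<r_1<r_2$ of the interval. For small $\varepsilon>0$, the function $\tilde w(r)+\varepsilon/(r-r_0)$ attains its minimum over $(r_0,r_2]$ at an interior point. There $\tilde w$ has a positive subgradient.

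In particular, every open interval contains points with subgradients. An interval on which $w$ is not affine contains two distinct points with different subgradients: take any two points with subgradients, and if both subgradients equal $\gamma$, apply the preceding observation.

Let $N\ge1$ be an integer with $N-1\le\kappa$. Surround $N-1$ corners by disjoint intervals so small that the oscillations of $w$ on them sum to less than $1$. Then $w$ is nonconstant on one of the complementary intervals. This gives $N$ disjoint open intervals in $(0,1)$, which we number from right to left.

In each interval around a corner, choose points $\beta_i>\beta_i'$ with subgradients $\gamma_i\ne\gamma_i'$. In the remaining interval, choose $\beta_i=\beta_i'$ with a subgradient $\gamma_i=\gamma_i'\ne0$.

Put $F=\{0,1/N,\dots,1\}$. For $t\in(0,1)^N$, let $\mu^t$ be the law whose tail function equals $\beta_i$ on the first fraction $t_i$ of $[(i-1)/N,i/N)$ and $\beta_i'$ on the rest. This law has finite support and charges every point of $F$. In the linear coordinates $\chi_i=\delta(\{i/N,\dots,1\})$ on $E_F$,

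$$\rho_w(\mu^t+\delta)=\frac1N\sum_{i=1}^N\big[t_i\,w(\beta_i+\chi_i)+(1-t_i)\,w(\beta_i'+\chi_i)\big].$$

So the vector with entries $N^{-1}(t_i\gamma_i+(1-t_i)\gamma_i')$ is a subgradient in these coordinates. As $t$ varies, $N-1$ entries range independently over open intervals, and the other entry is a nonzero constant. The cone generated by these vectors has nonempty interior in $\mathbf R^N$. ∎

**Theorem 4.** *For a continuous distortion $w$, the criterion $\rho_w$ is reducible if and only if $w$ is piecewise affine. Every reduction satisfies $2n+m\ge\kappa+1$. If $\kappa<\infty$, the least value of $p+m$ among bounded reductions is exactly $\kappa+1$.*

*Proof.* The lower bounds, and with them the necessity of $\kappa<\infty$, follow from Lemma 7 and Theorems 1 and 3.

Let $\kappa<\infty$. Then $w(r)=\gamma_0r+\sum_{j=1}^\kappa\gamma_j\min(r,\alpha_j)$ with $\gamma_j\ne0$ for $j\ge1$. We use the formula of [18] and its dual:

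$$
\begin{aligned}
\int_0^1\min\big(\mathbf P(\xi>s),\alpha\big)\,ds
&=\min_{\theta\in[0,1]}\big\{\alpha\theta+\mathbf E(\xi-\theta)^+\big\}\\
&=\max_{\eta}\big\{\mathbf E\xi\eta-(\mathbf E\eta-\alpha)^+\big\},
\end{aligned}
$$

where $\eta$ ranges over random variables in $[0,1]$. The first equality holds because the tail function is nonincreasing. For the second, note that

$$\mathbf E\xi\eta-(\mathbf E\eta-\alpha)^+\le\alpha\theta+\mathbf E(\xi-\theta)\eta\le\alpha\theta+\mathbf E(\xi-\theta)^+ .$$

Equality holds if $\theta$ is a $(1-\alpha)$-quantile, $\mathbf 1_{\xi>\theta}\le\eta\le\mathbf 1_{\xi\ge\theta}$ and $\mathbf E\eta=\alpha$.

Use the minimum for $j\in I_+=\{j\ge1:\gamma_j>0\}$ and the maximum for $j\in I_-=\{j\ge1:\gamma_j<0\}$. This gives (13) with

$$
\phi^0=\gamma_0s+\sum_{j\in I_+}\gamma_j\big(\alpha_j\theta_j+(s-\theta_j)^+\big)+\sum_{j\in I_-}\gamma_js\eta_j,\qquad \phi^j=\eta_j\quad(j\in I_-),
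$$

$$
h(y)=y^0+\sum_{j\in I_-}|\gamma_j|\,(y^j-\alpha_j)^+ .
$$

Here $p=|I_+|$ and $m=|I_-|+1$. Lemma 5 completes the proof. ∎

Thus expected shortfall has size $p+m=2$, while the Gini, Wang and proportional hazard premiums with nonzero loading have no reduction. For concave $w$, the number $\kappa+1$ agrees with the static count in [10].

When no reduction exists, one can ask for the best approximation. Put

$$\varepsilon_m(w)=\inf\ \sup_c\Big|\rho_w(\mathcal L(\xi(c)))-\inf_{\theta,a}J(\theta,c,a)\Big|.$$

The outer infimum is over all bounded systems with $m$ backward components. There is no restriction on $n$, $p$ or the Lipschitz constants.

**Theorem 5.** *If $w\in C^2[0,1]$ is not concave, there are positive constants $C_1,C_2$, depending only on $w$, such that*

$$C_1m^{-2}\le\varepsilon_m(w)\le C_2m^{-2},\qquad m\ge1.$$

*Proof.* For the upper bound, interpolate $w$ linearly at the points $i/m$ and use the reduction of Theorem 4. It has at most $m$ backward components.

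For the lower bound, choose an interval $[\alpha,\beta]$ on which $w''\ge\gamma>0$. Put $N=2m$ and $\ell=(\beta-\alpha)/(N+1)$. For $\chi\in[-\ell/2,\ell/2]^N$, let $\mu^\chi$ be the law with tail function $\beta-i\ell+\chi_i$ on $[(i-1)/N,i/N)$. It depends affinely on $\chi$.

Take a bounded system with error $\varepsilon$. By Lemma 6, $|\hat\rho-\rho_w|\le\varepsilon$ on finitely supported laws. Let $\theta$ and $y_s\in K(\theta,s)$ be optimal in (17) for $\mu^0$. The condition

$$\sum_s(\mu_s^\chi-\mu_s^0)\,y_s=0$$

defines a subspace of codimension at most $m$ in $\mathbf R^N$. Let $\chi$ be an extreme point of its intersection with the cube. At least $N-m=m$ coordinates of $\chi$ equal $\pm\ell/2$.

The same $\theta$ and $y_s$ are feasible for $\mu^{\pm\chi}$, so $\hat\rho(\mu^{\pm\chi})\le\hat\rho(\mu^0)$. Hence

$$
4\varepsilon\ge\rho_w(\mu^\chi)+\rho_w(\mu^{-\chi})-2\rho_w(\mu^0)\ge\frac\gamma N\sum_i\chi_i^2\ge\frac{\gamma(\beta-\alpha)^2}{8(2m+1)^2}.\qquad ∎
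$$

**Remark 1.** Condition (5) cannot be omitted from Theorem 4, and the Lipschitz condition in (3) cannot be replaced by continuity. Let $w$ be concave and Lipschitz. Integrating its tangent inequality shows that $\rho_w(\mu)=\min_{u\in\mathcal T}\int u\,d\mu$ for a compact convex set $\mathcal T\subset C[0,1]$ of uniformly Lipschitz functions. A polygonal line through a dense sequence of $\mathcal T$, parametrized by length, gives a Lipschitz $\Psi$ with $\rho_w=\inf_{\theta\ge0}\mathbf E\Psi(\theta,\xi)$. A Peano curve in $\mathcal T$ gives a continuous $\Psi$ with $\rho_w=\min_{\theta\in[0,1]}\mathbf E\Psi(\theta,\xi)$.

**Remark 2.** The negative results concern reductions valid for all cash flows, with all controls adapted to the same filtration. They do not exclude methods that use the structure of a particular feasible set, such as the quantile method of [21]. Generators of quadratic growth in $z$ and games with a second auxiliary player are not covered.
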